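# The viscosity implicit midpoint forward-backward method for convex minimization: when the step size bound can be removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the steps may be when the viscosity implicit midpoint forward-backward method is used to minimize $F+G$ in a Hilbert space, where $F$ is convex with $L$-Lipschitz gradient, $G$ is proper, convex and lower semicontinuous, and a minimizer exists. The forward-backward operator is evaluated at $(1-\theta)x_n+\theta x_{n+1}$, $0\le\theta<1$, and its weight tends to $\delta\in(0,1]$. The steps vary slowly in a compact subset of $(0,\infty)$, and the viscosity and error terms satisfy the usual conditions. We prove that strong convergence holds for all such problems, with no further restriction on the steps, if and only if $\theta(1+\delta)\ge1$. Otherwise we determine the critical step up to an absolute factor, and exactly when $\theta(1+\delta)\le\delta$. In particular, the midpoint rule needs no bound in terms of $L$ when $\delta=1$. Any damping $\lambda=1-\delta>0$ permits attracting cycles and gives a finite critical step, of order $1/(L\lambda^2)$ as $\lambda\to0$.

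**Keywords:** Viscosity approximation, forward-backward algorithm, implicit midpoint rule, unconditional convergence, periodic orbit.

**2020 MSC:** 47J25, 65K05, 90C25.

## 1. Introduction

Let $H$ be a real Hilbert space. We consider the problem

$$\min_{x\in H}\ \Phi(x):=F(x)+G(x), \tag{1.1}$$

where $F:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, $G:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and $\Omega:=\operatorname{argmin}\Phi\neq\emptyset$. For every $r>0$, $\Omega$ is the fixed point set of

$$T_r=(I+r\partial G)^{-1}(I-r\nabla F).$$

In 2014, Alghamdi et al. [1] adapted the implicit midpoint rule to nonexpansive mappings. Xu et al. [15] combined it with Moudafi's viscosity method [11], and Ke and Ma [8] replaced the midpoint by other convex combinations. In 2017, Yang and Zhao [16] studied a forward-backward version in Banach spaces. For (1.1) it reads

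$$x_{n+1}=\alpha_nf(x_n)+\lambda_nx_n+\delta_nT_{r_n}\Big(\frac{x_n+x_{n+1}}2\Big)+e_n, \tag{1.2}$$

where $f$ is a contraction on $H$ with coefficient $\beta<1$, $r_n>0$, and $\alpha_n,\lambda_n,\delta_n\in[0,1]$ have sum $1$. Their convergence theorem [16, Theorem 4.1] requires $\limsup r_n<2/L$, which makes $T_{r_n}$ nonexpansive for large $n$.

This is the bound of the explicit method, and explicit methods can already do better. Salzo [13] proved weak convergence of $x_{n+1}=(1-\delta_n)x_n+\delta_nT_{r_n}x_n$ when the parameters are bounded away from zero and $\sup\delta_nr_n<2/L$. Other explicit averaged variants are studied in [3, 7]. For Douglas–Rachford splitting, which uses two resolvents, the parameters that work for all convex problems were determined in [12].

In numerical analysis, implicit rules are used in order to remove step size restrictions. It is therefore natural to ask:

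*Does (1.2) need a step size bound at all, and does the damping term $\lambda_nx_n$ affect the answer?*

We treat the family

$$x_{n+1}=\alpha_nf(x_n)+\lambda_nx_n+\delta_nT_{r_n}\big((1-\theta)x_n+\theta x_{n+1}\big)+e_n,\quad n\ge1, \tag{1.3}$$

with $\theta\in[0,1)$, under the following conditions:

- **(C1)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(C2)** $\delta_n\to\delta\in(0,1]$, $\ \liminf r_n>0$, $\ r:=\limsup r_n<\infty$, and $r_{n+1}-r_n\to0$;
- **(C3)** $\sum\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$.

Put $\lambda=1-\delta$. We show that no bound on $rL$ is needed exactly when $\theta(1+\delta)\ge1$. The undamped midpoint rule lies on the boundary of this region, and any damping takes it outside. For $\theta=1/2$ and $\lambda\to0$, the critical value of $rL$ lies between $\lambda^{-2}$ and $(2+o(1))\lambda^{-2}$. To our knowledge, these results are new even without the viscosity and error terms.

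The criterion has a simple meaning. Drop those two terms, keep the parameters constant, and let $y_n$ be the output of $T_r$ at step $n$. Up to a transient, the input of $T_r$ is

$$\theta\delta\,y_n+(1-\theta\delta)\delta\,(y_{n-1}+\lambda y_{n-2}+\lambda^2y_{n-3}+\cdots).$$

Thus $\theta(1+\delta)\ge1$ says that the newest output has the largest weight. In that case convexity gives an energy inequality of Zames–Falb type [10, 17]. In the opposite case we construct a cycle through the vertices of a simplex.

Unlike [16], we treat only minimization in Hilbert spaces, and we require $\{\delta_n\}$ to converge and $\{r_n\}$ to vary slowly. We make no claim about the cost of solving the implicit equation.

## 2. Preliminaries

We write $P_Q$ for the projection onto a closed convex set $Q$, and refer to [2] for standard facts of convex analysis. Since $P_\Omega f$ is a contraction, it has a unique fixed point, which we denote by $z$. We use the convention $0^0=1$.

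Set $\kappa=1-\theta(1+\delta)$ and

$$\chi=\begin{cases}0,&\kappa\le0,\\ \max\{1-2\theta,\,4\kappa^2\},&0<\kappa<\lambda,\\ 1-2\theta,&\kappa>0,\ \kappa\ge\lambda,\end{cases}\qquad K_0=\frac{2(1-\theta\delta)}{\delta\chi},$$

with $K_0=\infty$ if $\chi=0$. We have

$$(1-2\theta)(1+\delta)=2\kappa-\lambda,\qquad 1-2\theta\le\kappa\le1-\theta. \tag{2.1}$$

In particular, $\chi>0$ whenever $\kappa>0$.

The first lemma is the sum of the descent lemma and the gradient inequality at $m$.

**Lemma 2.1.** *For all $x,x',m\in H$,*
$$F(x)\le F(x')+\langle\nabla F(m),x-x'\rangle+\tfrac L2\|x-m\|^2 .$$

**Lemma 2.2.** *For every $x_n$ and every $r_n>0$, equation (1.3) has exactly one solution $x_{n+1}$.*

*Proof.* Put $s=\alpha_nf(x_n)+\lambda_nx_n+e_n$ and $s'=(1-\theta)x_n+\theta s$. The solutions are the points $s+\delta_ny$ with $y=T_{r_n}(s'+\theta\delta_ny)$, that is,
$$s'\in(1-\theta\delta_n)y+r_n\nabla F(s'+\theta\delta_ny)+r_n\partial G(y).$$
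The last two terms form a maximal monotone operator of $y$, and $1-\theta\delta_n>0$. By Minty's theorem there is exactly one such $y$. □

**Lemma 2.3** ([14, Lemma 2.5])**.** *Let $V_n\ge0$ satisfy $V_{n+1}\le(1-\gamma_n)V_n+\gamma_ns_n+\eta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup s_n\le0$, $\eta_n\ge0$ and $\sum\eta_n<\infty$. Then $V_n\to0$.*

The next lemma is a form of the discrete Zames–Falb inequality, compare [10].

**Lemma 2.4.** *Let $G(0)=0$, and let $\{y_n\}_{n\in\mathbb Z}\subset\operatorname{dom}G$ vanish for $n\le0$. Let $N_0\ge N_1\ge\cdots$ tend to $0$, and put $w_n=\sum_{j\ge0}N_jy_{n-j}$ and $\Gamma_n=\sum_{j\ge0}N_jG(y_{n-j})$. Then*
$$\Gamma_n-\Gamma_{n-1}\le\langle b,w_n-w_{n-1}\rangle\quad\text{for all } b\in\partial G(y_n).$$

*Proof.* Multiply $G(y_n)-G(y_{n-j})\le\langle b,y_n-y_{n-j}\rangle$ by $N_{j-1}-N_j\ge0$ and sum over $j\ge1$. □

**Lemma 2.5.** *Let $\rho>0$ and $\rho\chi<1$. There are $\tau\ge1/2$ and $t\ge0$ such that the numbers*
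$$N_0=\delta\tau,\qquad N_1=\delta(1-\delta\tau+t),\qquad N_j=\lambda^{j-2}(\lambda N_1-\delta t)\quad(j\ge2)$$
*are nonnegative, nonincreasing and have sum $1$, and*
$$q_+:=1-\rho(\tau-\theta+t)^2>0,\qquad q_-:=2(\tau-t)-1-\rho(\tau-\theta-t)^2>0 .$$

*Proof.* The sum is $1$ for all $\tau$ and $t$. Given $\varepsilon>0$ with $\vartheta:=\theta+\varepsilon\in[1/2,1]$, put
$$t=\delta^{-1}\max\{0,\,1-\vartheta(1+\delta)\},\qquad\tau=\vartheta+t .$$
If $t=0$, then $N_0\ge N_1\ge0$ and $N_2=\lambda N_1$. If $t>0$, then $N_0=N_1\ge N_2=\delta(2\vartheta-1)\ge0$. So the weights have the required properties. With $\omega=1-2\theta$,
$$q_+=1-\rho(\varepsilon+2t)^2,\qquad q_-=2\varepsilon-\omega-\rho\varepsilon^2 .$$
It remains to choose $\varepsilon$.

*Case 1: $\kappa\le0$.* Then $\omega\le0$. Take $0<\varepsilon\le1-\theta$ with $\rho\varepsilon<1$. Then $t=0$ and $q_\pm>0$.

*Case 2: $\kappa>0$ and $\kappa\ge\lambda$.* Take $\varepsilon=\omega=\chi$, so that $\vartheta=1-\theta$. Since $1-\vartheta(1+\delta)=\lambda-\kappa\le0$, we have $t=0$. Hence $q_+=1-\rho\omega^2>0$ and $q_-=\omega(1-\rho\omega)>0$.

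*Case 3: $0<\kappa<\lambda$.* Take $\varepsilon=\max\{\omega,\kappa\lambda\}\le\kappa$. Then $\vartheta\le1$ and $2\vartheta-1=2\varepsilon-\omega\ge\varepsilon>0$. If $t>0$, then
$$\delta(\varepsilon+2t)=2\kappa-(2+\delta)\varepsilon\le2\kappa\delta .$$
So $\varepsilon+2t\le2\kappa$ whether or not $t=0$, and $q_+\ge1-\rho\chi>0$.

For $q_->0$ it suffices to show that $\varepsilon^2\le\chi(2\varepsilon-\omega)$. This is clear if $\varepsilon=\omega$. If $\varepsilon=\kappa\lambda$, it follows from $2\varepsilon-\omega\ge\lambda^2/4$. For $\kappa\ge\lambda/4$ the last inequality holds because $2\varepsilon-\omega\ge\kappa\lambda$. For $\kappa<\lambda/4$ it holds because (2.1) gives $-\omega\ge\lambda/4$. □

## 3. Main results

Assume (C2), let $\{x_n\}$ be generated by (1.3), and fix $p\in\Omega$. Translate $p$ to the origin, move the linear function $\langle\nabla F(p),\cdot\rangle$ from $F$ to $G$, and subtract constants. This preserves the form of (1.3), so in the convergence proofs we may assume

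$$p=0,\qquad F\ge F(0)=0,\qquad G\ge G(0)=0 .$$

The letters $c,C$ denote positive constants that are independent of $n$ and may change between occurrences. All estimates are asserted for sufficiently large $n$.

For $n\ge1$ put
$$m_n=(1-\theta)x_n+\theta x_{n+1},\quad y_n=T_{r_n}m_n,\quad g_n=m_n-y_n,\quad u_n=\alpha_n(f(x_n)-x_n)+e_n .$$
With $a_n=\nabla F(m_n)$ and some $b_n\in\partial G(y_n)$, we have

$$x_{n+1}=x_n+\delta_n(y_n-x_n)+u_n,\qquad g_n=r_n(a_n+b_n). \tag{3.1}$$

The points $x_n$ need not belong to $\operatorname{dom}G$, so we compare them with averages of the $y_n$. Set $y_n=0$ for $n\le0$ and
$$\xi_n=\delta\sum_{j\ge1}\lambda^{j-1}y_{n-j},\qquad d_n=\xi_{n+1}-\xi_n=\delta(y_n-\xi_n),$$
$$v_n=x_n-\xi_n,\qquad\tilde v_n=(1-\theta)v_n+\theta v_{n+1},\qquad h_n=\frac{r_n\delta}{1-\theta\delta}.$$
Then (3.1) gives

$$v_{n+1}=(1-\delta_n)v_n+(\delta_n/\delta-1)d_n+u_n, \tag{3.2}$$

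$$m_n=\xi_n+\theta d_n+\tilde v_n,\qquad h_n(a_n+b_n)=-d_n+\frac{\delta}{1-\theta\delta}\,\tilde v_n. \tag{3.3}$$

Finally, with $\mu=(1+\lambda)/2<1$, let
$$D_n=\|d_n\|^2+\|d_{n-1}\|^2+\|d_{n-2}\|^2,\qquad Z_n=\sum_{j\ge0}\mu^j\Phi(y_{n-1-j}).$$

The following two propositions replace nonexpansiveness. Neither uses (C1) or (C3).

**Proposition 3.1.** *Assume (C2) and $rL<K_0$. There are numbers $E_n$ and constants $k_1,k_2\ge0$, $k_0>k_1+k_2$, such that*

$$\begin{gathered}0\le E_n\le CZ_{n+1},\\ h_n(E_n-E_{n-1})\le-k_0\|d_n\|^2+k_1\|d_{n-1}\|^2+k_2\|d_{n-2}\|^2+C\|\tilde v_n\|^2 .\end{gathered} \tag{3.4}$$

*Proof.* Since $rL<K_0$, there is $\rho>\limsup h_nL/2$ with $\rho\chi<1$. Take $\tau$, $t$ and $N_j$ from Lemma 2.5, and put
$$w_n=\xi_n+\tau d_n+td_{n-1}=\sum_{j\ge0}N_jy_{n-j},\qquad E_n=F(w_n)+\sum_{j\ge0}N_jG(y_{n-j}).$$
By Jensen's inequality, $0\le E_n\le\sum_jN_j\Phi(y_{n-j})\le CZ_{n+1}$. Lemmas 2.1 and 2.4 give

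$$h_n(E_n-E_{n-1})\le\langle h_n(a_n+b_n),w_n-w_{n-1}\rangle+\rho\|w_n-m_n\|^2. \tag{3.5}$$

Insert (3.3) and
$$w_n-w_{n-1}=\tau d_n+(1-\tau+t)d_{n-1}-td_{n-2},\qquad w_n-m_n=(\tau-\theta)d_n+td_{n-1}-\tilde v_n .$$
Write $A_0=\tau-\rho(\tau-\theta)^2$ and $A_1=1-\tau+t-2\rho t(\tau-\theta)$. The terms on the right of (3.5) that do not contain $\tilde v_n$ are
$$-A_0\|d_n\|^2-A_1\langle d_n,d_{n-1}\rangle+t\langle d_n,d_{n-2}\rangle+\rho t^2\|d_{n-1}\|^2 .$$
Their sum is at most $-k_0\|d_n\|^2+k_1\|d_{n-1}\|^2+k_2\|d_{n-2}\|^2$, where
$$k_0=A_0-\frac{|A_1|+t}2,\qquad k_1=\frac{|A_1|}2+\rho t^2,\qquad k_2=\frac t2 .$$
Since $A_0\pm A_1-t-\rho t^2=q_\pm$, we have $k_0-k_1-k_2=\min\{q_+,q_-\}>0$.

For every $\eta>0$, the remaining terms are at most $\eta D_n+C_\eta\|\tilde v_n\|^2$. Choose $3\eta<\min\{q_+,q_-\}$ and replace $k_0,k_1,k_2$ by $k_0-\eta$, $k_1+\eta$, $k_2+\eta$. □

**Proposition 3.2.** *Assume (C2), and suppose that (3.4) holds with $k_1,k_2\ge0$ and $k_0>k_1+k_2$. Let $\sigma_n=(1-\theta\delta_n)^{-1}\in[1,(1-\theta)^{-1}]$. There are $\Psi_n\ge0$ such that $V_n=\|x_n\|^2+\Psi_n$ satisfies*

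$$V_{n+1}\le V_n-c\Psi_n+2\sigma_n\langle u_n,x_n\rangle+C\|u_n\|^2, \tag{3.6}$$

*and*

$$\Phi(y_{n-1})+\|x_n-y_{n-1}\|^2\le C\Psi_n. \tag{3.7}$$

*Proof.* From (3.2) and $\delta_n\to\delta$,
$$\|v_{n+1}\|^2\le(1-\delta/2)\|v_n\|^2+C\|u_n\|^2+o(1)D_n .$$
Also $\|\tilde v_n\|^2\le\|v_n\|^2+\|v_{n+1}\|^2$. Put $k=(k_0-k_1-k_2)/3$ and
$$\mathcal E_n=h_{n-1}E_{n-1}+(k_1+k_2+2k)\|d_{n-1}\|^2+(k_2+k)\|d_{n-2}\|^2+M\|v_n\|^2 .$$
By (3.4),
$$\mathcal E_{n+1}-\mathcal E_n\le(h_n-h_{n-1})E_{n-1}-kD_n+C\|\tilde v_n\|^2+M(\|v_{n+1}\|^2-\|v_n\|^2).$$
Fixing $M$ sufficiently large, we obtain

$$\mathcal E_{n+1}-\mathcal E_n\le C|h_n-h_{n-1}|Z_n-\tfrac k2(D_n+\|v_n\|^2)+C\|u_n\|^2. \tag{3.8}$$

We next estimate $\|x_{n+1}\|^2$. Since $g_n=x_n-y_n+\theta(x_{n+1}-x_n)$, (3.1) yields
$$x_{n+1}-x_n=\sigma_n(u_n-\delta_ng_n).$$
By (3.2) and (3.3), each of the vectors $g_n$, $x_{n+1}-x_n$ and $x_n-y_n=v_n-d_n/\delta$ has squared norm at most $C(D_n+\|v_n\|^2+\|u_n\|^2)$. Lemma 2.1 with $(x,x',m)=(y_n,0,m_n)$, together with $G(y_n)\le\langle b_n,y_n\rangle$, gives
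$$\langle g_n,y_n\rangle\ge r_n\Phi(y_n)-\tfrac12r_nL\|g_n\|^2 .$$
Expanding $\|x_n+(x_{n+1}-x_n)\|^2$, we find $c_1>0$ such that

$$\|x_{n+1}\|^2\le\|x_n\|^2+2\sigma_n\langle u_n,x_n\rangle-c_1\Phi(y_n)+C(D_n+\|v_n\|^2+\|u_n\|^2). \tag{3.9}$$

Let $\Psi_n=c_1Z_n+M'\mathcal E_n$, with $M'$ sufficiently large and fixed. Since $Z_{n+1}=\mu Z_n+\Phi(y_n)$ and $h_n-h_{n-1}\to0$, (3.8) and (3.9) imply
$$V_{n+1}\le V_n-c(Z_n+D_n+\|v_n\|^2)+2\sigma_n\langle u_n,x_n\rangle+C\|u_n\|^2 .$$
This proves (3.6), because $\Psi_n\le C(Z_n+D_n+\|v_n\|^2)$. Finally, (3.7) follows from $\Phi(y_{n-1})\le Z_n$ and $x_n-y_{n-1}=v_n-(\lambda/\delta)d_{n-1}$. □

**Theorem 3.3.** *For problem (1.1), let $\{x_n\}$ be generated by (1.3) under (C1)–(C3). If $rL<K_0$, then $\{x_n\}$ converges strongly to $z=P_\Omega f(z)$. In particular, this holds for every $r$ when $\theta(1+\delta)\ge1$.*

*Proof.* Take $p=z$. After the normalization, $\langle f(0),q\rangle\le0$ for all $q\in\Omega$. We have
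$$\langle u_n,x_n\rangle\le-(1-\beta)\alpha_n\|x_n\|^2+\alpha_n\langle f(0),x_n\rangle+\|e_n\|\|x_n\|,$$
$$\|e_n\|\|x_n\|+\|u_n\|^2\le C(\alpha_n^2+\|e_n\|)(1+V_n).$$
Put $\gamma=2(1-\beta)$. By (3.6), (C1) and (C3), there are nonnegative sequences $\epsilon_n\to0$ and $\{\eta_n\}\in\ell^1$ such that

$$V_{n+1}\le(1-\gamma\alpha_n)V_n-c\Psi_n+2\sigma_n\alpha_n\langle f(0),x_n\rangle+(\alpha_n\epsilon_n+\eta_n)(1+V_n). \tag{3.10}$$

Since $\langle f(0),x_n\rangle\le C\sqrt{V_n}$, it follows that
$$1+V_{n+1}\le\Big(1-\frac{\gamma\alpha_n}2+\eta_n\Big)(1+V_n)+C\alpha_n\le(1+\eta_n)\max\Big\{1+V_n,\frac{2C}\gamma\Big\}.$$
Hence $\{V_n\}$ and $\{x_n\}$ are bounded.

With $c$ as in (3.10), put $s_n=2\sigma_n\langle f(0),x_n\rangle-c\Psi_n/\alpha_n$ if $\alpha_n>0$, and $s_n=0$ otherwise. We show that $\limsup s_n\le0$ by a subsequence argument of the kind used in [6, 16]. Suppose $s_{n_k}\ge s>0$. Then $\Psi_{n_k}\le C\alpha_{n_k}\to0$, and we may assume $x_{n_k}\rightharpoonup q$. By (3.7) and the weak lower semicontinuity of $\Phi$, $q\in\Omega$. Thus $\limsup_k\sigma_{n_k}\langle f(0),x_{n_k}\rangle\le0$, a contradiction.

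Now (3.10) gives $V_{n+1}\le(1-\gamma\alpha_n)V_n+\alpha_n(s_n+C\epsilon_n)+C\eta_n$, and Lemma 2.3 yields $V_n\to0$. □

We turn to the converse. Define the *critical value* $K^*(\theta,\delta)$ as the infimum of $rL$ over all instances in which $\{x_n\}$ fails to converge strongly to $z$. An instance consists of a problem (1.1), a contraction $f$, a starting point, and sequences satisfying (C1)–(C3), with the given $\theta$ and $\delta$. We put $\inf\emptyset=\infty$. Theorem 3.3 says that $K^*\ge K_0$.

Constructing a nonlinearity from a prescribed periodic orbit is a known way to disprove convergence [4, 9]. The use of a polytope to make the orbit robust follows the idea of [5].

**Proposition 3.4.** *Let $\ell\ge2$ and $K>0$. Let $\{\hat x_n\},\{\hat y_n\},\{\hat a_n\}$ be $\ell$-periodic sequences in a Euclidean space with $\hat x_{n+1}=\lambda\hat x_n+\delta\hat y_n$, and put $\hat m_n=(1-\theta)\hat x_n+\theta\hat x_{n+1}$. Suppose that, for $k\not\equiv n\pmod\ell$,*

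$$\langle\hat m_n-\hat a_n-\hat y_n,\ \hat y_n-\hat y_k\rangle>0, \tag{3.11}$$

$$\langle K\hat m_n-\hat a_n,\ \hat a_n-\hat a_k\rangle>0. \tag{3.12}$$

*Then there is a problem (1.1) with $L=K$ that has the following property. For every contraction $f$ and all parameters with $\alpha_n\to0$, $\delta_n\to\delta$, $r_n\to1$ and $e_n\to0$, there are $n_0$ and $\varepsilon>0$ such that $\|x_{n_0}-\hat x_{n_0}\|\le\varepsilon$ implies $x_n-\hat x_n\to0$. In particular, $K^*\le K$.*

*Proof.* Let $G$ be the indicator function of $\operatorname{conv}\{\hat y_n\}$, let $Q=\operatorname{conv}\{\hat a_n\}$, and put
$$F(x)=\max_{a\in Q}\Big(\langle a,x\rangle-\frac{\|a\|^2}{2K}\Big).$$
Then $F$ is convex, $\nabla F(x)=P_Q(Kx)$ is $K$-Lipschitz, and $\Omega\neq\emptyset$ by compactness. By (3.12), $\nabla F=\hat a_n$ near $\hat m_n$. By (3.11), there is therefore $\varepsilon>0$ such that $T_sm=\hat y_n$ whenever $\|m-\hat m_n\|\le\varepsilon$ and $|s-1|\le\varepsilon$.

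Suppose $\|x_n-\hat x_n\|\le\varepsilon$, and put $x'=\alpha_nf(x_n)+\lambda_nx_n+\delta_n\hat y_n+e_n$. Then
$$\|x'-\hat x_{n+1}\|\le\lambda\|x_n-\hat x_n\|+\zeta_n,\qquad\zeta_n=C(\alpha_n+|\delta_n-\delta|)+\|e_n\|\to0 .$$
Choose $n_0$ so that $\zeta_n\le\delta\varepsilon$ and $|r_n-1|\le\varepsilon$ for $n\ge n_0$. For such $n$ we get $\|x'-\hat x_{n+1}\|\le\varepsilon$, so $(1-\theta)x_n+\theta x'$ lies within $\varepsilon$ of $\hat m_n$. Hence $x'$ solves (1.3), and $x_{n+1}=x'$ by Lemma 2.2. Induction gives $x_n-\hat x_n\to0$.

By (3.11), $\{\hat y_n\}$ is not constant, so neither is $\{\hat x_n\}$. Discarding the first $n_0-1$ parameters gives an instance in which $\{x_n\}$ does not converge. □

We can now answer the question of the introduction.

**Theorem 3.5.** *Let $\theta\in[0,1)$ and $\delta\in(0,1]$. Then*
$$K^*(\theta,\delta)=\infty\iff\theta(1+\delta)\ge1 .$$
*If $\theta(1+\delta)<1$, then $K_0\le K^*\le200K_0$. If in addition $\chi=1-2\theta$, which is the case when $\theta(1+\delta)\le\delta$, then*
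$$K^*=K_0=\frac{2(1-\theta\delta)}{\delta(1-2\theta)}.$$

*Proof.* By Theorem 3.3, only the upper bounds for $\kappa>0$ remain. Put $\nu=1-\theta\delta=\kappa+\theta$, and note that $\nu\ge1/2$.

*Step 1: a scalar example.* Suppose $\theta<1/2$. Take $H=\mathbb R$, $F(x)=Kx^2/2$, $G=0$, $f=0$, $e_n=0$ and $r_n=1$. Each step multiplies $x_n$ by a factor that tends to
$$\frac{\nu-(1-\theta)\delta K}{\nu+\theta\delta K}.$$
This limit is less than $-1$ when $(1-2\theta)\delta K>2\nu$. After finitely many parameters are discarded, every nonzero orbit is then unbounded. Hence $K^*=K_0$ when $\chi=1-2\theta$.

*Step 2: a cycle on a simplex.* Let $\ell=\lceil2\nu/\kappa\rceil$, so that $2\le2\nu/\kappa\le\ell\le3\nu/\kappa$. Let $\{\hat y_n\}$ be an orthonormal basis of $\mathbb R^\ell$, indexed modulo $\ell$. With $S=\sum_{j=0}^{\ell-1}\lambda^j$ and $R=8/\kappa$, put
$$\hat x_n=\frac1S\sum_{j=1}^\ell\lambda^{j-1}\hat y_{n-j},\qquad\hat a_n=R\hat y_{n-1}-2\hat y_n .$$
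Then $\hat x_{n+1}=\lambda\hat x_n+\delta\hat y_n$ and $\hat m_n=\sum_{j=0}^{\ell-1}W_j\hat y_{n-j}$, where
$$W_j=\nu\lambda^{j-1}/S\quad(1\le j\le\ell-1),\qquad W_0=\theta\delta+\lambda W_{\ell-1}.$$
Since $\ell\lambda^{\ell-1}\le S\le\ell$,
$$W_1-W_0=\delta\Big(\kappa-\frac{\nu\lambda^{\ell-1}}S\Big)\ge\frac{\delta\kappa}2,\qquad W_1-W_j\ge\delta W_1\ge\frac{\delta\kappa}3\quad(2\le j\le\ell-1).$$

The vector $\hat m_n-\hat a_n-\hat y_n$ has coordinate $1+W_0$ along $\hat y_n$, and all its other coordinates are less than $1$. This proves (3.11).

Set $W_\ell=W_0$. For $1\le j\le\ell-1$,
$$\langle\hat m_n,\hat a_n-\hat a_{n-j}\rangle=R(W_1-W_{j+1})-2(W_0-W_j).$$
If $j\le\ell-2$, then $W_0-W_j\le W_1-W_{j+1}$, so this quantity is at least $(R-2)\delta\kappa/3\ge2\delta$. If $j=\ell-1$, then $W_0-W_j\le\theta\delta$, so it is at least $4\delta-2\theta\delta\ge2\delta$. On the other hand,
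$$\langle\hat a_n,\hat a_n-\hat a_{n-j}\rangle\le(R+2)^2\le100/\kappa^2 .$$
Thus (3.12) holds for every $K>50/(\delta\kappa^2)$. If $\chi=4\kappa^2$, Proposition 3.4 gives $K^*\le200/(\delta\chi)\le200K_0$. □

For the midpoint rule the constant can be improved.

**Corollary 3.6.** *Consider (1.2) for problem (1.1) under (C1)–(C3), so that $\lambda_n\to\lambda$.*

(i) *If $\lambda=0$, then $x_n\to z$ strongly, whatever the value of $rL$.*

(ii) *If $0<\lambda<1$, then*
$$\frac{1+\lambda}{(1-\lambda)\lambda^2}\ \le\ K^*(\tfrac12,1-\lambda)\ \le\ 2(1+\lambda^2)(1+5\lambda)\,\frac{1+\lambda}{(1-\lambda)\lambda^2}.$$

*In particular, $rL\le11$ is sufficient for every $\lambda\in[0,1)$.*

*Proof.* Here $\kappa=\lambda/2$ and $\chi=\lambda^2$. Theorem 3.3 gives (i) and the lower bound in (ii). That bound is smallest at $\lambda=(\sqrt5-1)/2$, where it equals $(11+5\sqrt5)/2>11$.

For the upper bound we use a cycle of period four in $\mathbb R^3=\mathbb C\times\mathbb R$. Let $U(\zeta,t)=(i\zeta,-t)$, and put
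$$s=\frac{1+\lambda}\lambda,\qquad R=\sqrt{s/2},\qquad c_0=\frac{\delta}{2(1+\lambda^2)} .$$
Take $\hat y_n=U^n(1,R)$ and $\hat x_n=\delta(U-\lambda I)^{-1}\hat y_n$. Then $\hat m_n=U^n(m,0)$ with $m=c_0(\delta-i(1+\lambda))$. For $\varepsilon\ge0$ let
$$\hat a_n=\hat m_n-\hat y_n-U^n(\varepsilon+is,\ R+\varepsilon).$$
By symmetry it suffices to check (3.11) and (3.12) for $n=0$. The left side of (3.11) equals $2\varepsilon$ for $k=2$, and $\varepsilon(1+2R)+s\mp s$ for $k=\pm1$. So (3.11) holds for every $\varepsilon>0$.

For $\varepsilon=0$ we have $\hat a_0=(a,-2R)$ with $a=m-1-is$, and
$$\overline m\,a=c_0s(1+\lambda-i),\qquad|a|^2=1+s^2+2c_0(1+\lambda)s-c_0\delta\le s^2+s+1 .$$
For $k=\pm1$ this gives
$$\langle\hat m_0,\hat a_0-\hat a_k\rangle\ge c_0s\lambda=c_0(1+\lambda),\qquad\langle\hat a_0,\hat a_0-\hat a_k\rangle=|a|^2+4s .$$
For $k=2$ the two quantities are $2c_0s(1+\lambda)$ and $2|a|^2$. Hence (3.12) holds at $\varepsilon=0$, and so for small $\varepsilon>0$, whenever $Kc_0(1+\lambda)>s^2+5s+1$. Since $s^2+5s+1\le(1+5\lambda)s^2$, Proposition 3.4 gives the upper bound. □

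**Remark 3.7.** Part (i) does not extend to the general inclusion $0\in Ax+Bx$ of [16]. On $\mathbb C=\mathbb R^2$, the operator $Ax=(1+i)x$ is inverse strongly monotone and $Bx=-ix/2$ is maximal monotone. The undamped midpoint step is multiplication by $(1-r-ir)/(1+r)$, which has modulus greater than $1$ for $r>4$.

## 4. Applications

We first consider convex minimization without the viscosity term. For $\theta=0$ we have $K_0=2/\delta$, so the step range below agrees with that of [13].

**Theorem 4.1.** *For problem (1.1), let $\theta\in[0,1)$, $\delta\in(0,1]$ and $0<rL<K_0$. Let*
$$x_{n+1}=(1-\delta)x_n+\delta y_n,\qquad y_n=T_r\big((1-\theta)x_n+\theta x_{n+1}\big).$$
*Then $\{x_n\}$ converges weakly to a point of $\Omega$, and $\Phi(y_n)-\min\Phi=o(1/n)$. In particular, both conclusions hold for $x_{n+1}=T_r\big(\frac{x_n+x_{n+1}}2\big)$ with any $r>0$.*

*Proof.* Fix $p\in\Omega$ and normalize as in Section 3. Since $u_n=0$, (3.6) shows that $\{V_n\}$ converges and $\sum\Psi_n<\infty$. Hence $\|x_n-p\|$ converges. By (3.7), every weak cluster point of $\{x_n\}$ lies in $\Omega$. As $p$ was arbitrary, Opial's lemma gives weak convergence.

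By (3.8), $\{\mathcal E_n\}$ is eventually nonincreasing. It is also summable, so $\mathcal E_n=o(1/n)$. Since $F\ge0$, we have $\|\nabla F\|^2\le2LF$, and therefore
$$F(y_n)\le2F(w_n)+L\|y_n-w_n\|^2,\qquad y_n-w_n=(1/\delta-\tau)d_n-td_{n-1}.$$
Together with $G(y_n)\le E_n/N_0$, this gives $\Phi(y_n)\le C\mathcal E_{n+1}=o(1/n)$. □

Our second application is to regularized linear inverse problems. Here damping does no harm to the midpoint rule, whatever the regularizer. Thus the instability in Corollary 3.6(ii) cannot be detected with quadratic $F$.

**Theorem 4.2.** *In (1.1), let $F(x)=\frac12\|\Lambda x-b\|^2$, where $\Lambda$ is a nonzero bounded linear operator from $H$ to a Hilbert space, and let $L=\|\Lambda\|^2$. Assume (C1)–(C3) and*
$$(1-2\theta)\,\delta\,rL<2(1-\theta\delta),$$
*which is no restriction when $\theta\ge1/2$. Then the sequence (1.3) converges strongly to $z$. For $\theta<1/2$, the bound on $rL$ cannot be enlarged.*

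*Proof.* After the normalization, $F(x)=\frac12\|\Lambda x\|^2$. Define $E_n$ as in Proposition 3.1 with $\tau=1$ and $t=0$, so that $N_j=\delta\lambda^j$ and $w_n=\xi_{n+1}$. As before, $0\le E_n\le CZ_{n+1}$. Since $F$ is quadratic, (3.3) gives
$$F(\xi_{n+1})-F(\xi_n)=\langle a_n,d_n\rangle+(\tfrac12-\theta)\|\Lambda d_n\|^2-\langle\Lambda\tilde v_n,\Lambda d_n\rangle .$$
By Lemma 2.4 and (3.3),
$$h_n(E_n-E_{n-1})\le-\big(1-h_nL\max\{0,\tfrac12-\theta\}\big)\|d_n\|^2+C\|\tilde v_n\|\|d_n\| .$$
By hypothesis, the expression in parentheses has a positive lower limit. Hence (3.4) holds with $k_1=k_2=0$, and Proposition 3.2 applies. The proof of Theorem 3.3 uses the step size bound only through (3.6) and (3.7), so $x_n\to z$. Sharpness follows from Step 1 in the proof of Theorem 3.5. □
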